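\documentclass[10pt,letterpaper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[PSO without Friction: Global Convergence Guarantees]{Particle Swarm Optimization without Friction:\\ Global Convergence Guarantees at Polylogarithmic Cost}
\author{Claude}
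\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The classical continuous-time model of particle swarm optimization (PSO) has no friction, selects its best positions by exact comparisons, and ties the noise strength to the drift strength. The guarantees inherited from consensus-based optimization degenerate in the limits that lead to this model. We prove a global guarantee for the model itself, with finitely many particles, non-convex objectives, and initial positions that may lie far from the minimizer. Along an explicit family of parameters, accuracy $\eps$ is reached with high probability by $(\log(1/\eps))^{O(1)}$ particles in time $O(\log(1/\eps)\log\log(1/\eps))$. With parameters independent of $\eps$, time $O(\log(1/\eps))$ and $O(\eps^{-a})$ particles suffice, where $a>0$ can be made arbitrarily small. The mechanism is that the memory variable acts as a damper. We also show that the power of $\eps$ cannot be removed for any fixed parameters. In particular, a finite swarm never converges to the minimizer at an exponential rate for all time, either in this model or in the original discrete algorithm.
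\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Interacting particle methods look for the global minimizer
$$x^*=\arg\min_{x\in\R^d}J(x)$$
of a cost function $J:\R^d\to\R$ using only values of $J$. In \emph{particle swarm optimization} (PSO) \cite{KE}, each of $N$ particles is accelerated, with random strength, toward the best point it has visited and toward the best point known to the swarm. Grassi and Pareschi \cite{GP} wrote this algorithm as a system of stochastic differential equations with three parameters: a memory rate $\kappa$ and two acceleration coefficients $c_1,c_2$. We call that system the \emph{classical model}. By adding friction, smoothing the two selections, and freeing the noise from the drift, one arrives at \emph{consensus-based optimization} (CBO) with memory, for which a convergence theory exists.

Hoffmann, Kim and Teegavarapu \cite{HKT} asked how much of this theory survives on the way back to the classical model. They showed that the theorem of \cite{HQR} tolerates the drift--diffusion coupling, for swarms that start very close to $x^*$. They also showed that its admissible parameter set disappears when the friction vanishes, when the global best becomes exact, or when the memory stops moving toward worse points. They left open whether the classical model has any global guarantee, and whether the loss of admissible parameters reflects the dynamics or only the proof. This paper addresses both questions.

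Earlier work falls into three groups. The first studies a particle whose best positions are frozen, through eigenvalues \cite{CK}, moments \cite{Poli}, or Lyapunov exponents \cite{HEJ}. It accounts for the well-known explosion of undamped swarms, which is avoided in practice by an inertia weight \cite{SE}, but it does not describe how the best positions improve. The second is the theory of CBO \cite{PTTM,CCTT,FKR}, of its memory variant \cite{Riedl}, and of regularized PSO \cite{HQR,BHK}. These results concern smoothed selections and dynamics that are damped or of first order. The recent theorem of \cite{BHK}, for example, treats a model with friction, a noise floor, and no memory. The third group keeps the exact selections. Schmitt and Wanka \cite{SW} prove that damped PSO finds local optima in dimension one, stagnation is studied in \cite{LW,RSW}, and Bianchi, Dragomir and Yesbay \cite{BDY} identify the small-step limit of a momentum-free variant with additive noise. We know of no earlier convergence guarantee for the classical model.

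Our main result, Theorem~\ref{thm:main}, gives such a guarantee when
$$c_1>2c_2+\tfrac{16}{9}\kappa^2$$
and the three parameters are small. The global best then improves at an exponential rate down to an accuracy that is an arbitrarily high power of $1/N$. If the parameters are adapted to the target accuracy $\eps$, both the swarm size and the running time are polylogarithmic in $1/\eps$. By comparison, independent sampling needs about $\eps^{-d/2}$ points. Theorem~\ref{thm:lower} shows that a dependence of $N$ on $\eps$ is unavoidable. It also shows that, with exact selections and friction $\gamma$, exponential convergence to $x^*$ for all time forces $c_1,c_2=O(\gamma)$ as $\gamma\to0$. Theorem~\ref{thm:discrete} excludes exponential convergence for the original discrete algorithm.

Both results come from one observation. While a particle is at a better point than its memory, the memory relaxes toward it, and the spring between them dissipates energy, as in Maxwell's spring--dashpot model of viscoelasticity. A particle can therefore descend toward $x^*$ without friction as long as it keeps improving. A particle that oscillates too widely stops improving, loses this damping, and escapes. The upper bound shows that such losses can be made rare, and the lower bound shows that they cannot be eliminated.

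Several of our tools are borrowed. Bounding a probability from below by a compactly supported test function goes back to Krylov and Safonov \cite{KS}, and is used for CBO in \cite{FKR}. Curved barriers are familiar from branching Brownian motion \cite{Bramson}, and correctors from averaging theory. Ties are handled by convexification, as in \cite{BDY}. We use no mean-field limit. Instead we multiply one-particle test functions, which is possible because the particles have orthogonal noises.

Section~\ref{sec2} defines the models and states the results. Section~\ref{sec3} proves the convergence guarantee, and Section~\ref{sec4} proves the lower bounds. Section~\ref{sec5} compares the two, and Section~\ref{sec6} lists open questions.

\section{Methods}\label{sec2}
\subsection{Models}
The original algorithm \cite{KE}, without velocity clamping, is
\begin{equation}\label{eq:discrete}
v_i^{n+1}=v_i^n+c_1R_1^{n}(y_i^n-x_i^n)+c_2R_2^{n}(\overline y^n-x_i^n),\qquad x_i^{n+1}=x_i^n+v_i^{n+1}.
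\end{equation}
The diagonal matrices $R_1^n,R_2^n$ have independent entries, uniform on $[0,1]$, drawn afresh for each particle and step. The personal best starts at $y_i^0=x_i^0$. It moves to $x_i^{n+1}$ if $J(x_i^{n+1})<J(y_i^n)$ and stays in place otherwise.\footnote{This is the usual rule. The rule printed in \cite{HKT} compares with $J(x_i^n)$ instead, and we do not treat that variant.} The global best $\overline y^n$ is a personal best of least cost.

For an inertia $m\in(0,1]$ and friction $\gamma=1-m$, the continuous-time dynamics are
\begin{equation}\label{eq:sde}
\begin{split}
dX_t^i&=V_t^i\,dt,\\
dY_t^i&=\kappa\,\bigl(1+\operatorname{sign}(J(Y_t^i)-J(X_t^i))\bigr)(X_t^i-Y_t^i)\,dt,\\
m\,dV_t^i&=-\gamma V_t^i\,dt+\frac{c_1}{2}(Y_t^i-X_t^i)\,dt+\frac{c_2}{2}(\overline Y_t-X_t^i)\,dt\\
&\quad+\frac{c_1}{2\sqrt3}D(Y_t^i-X_t^i)\,dB_t^{1,i}+\frac{c_2}{2\sqrt3}D(\overline Y_t-X_t^i)\,dB_t^{2,i}.
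\end{split}
\end{equation}
Here $D(x)$ is the diagonal matrix with diagonal $x$, the Brownian motions are independent, and $\overline Y_t$ is a point of least cost among $Y_t^1,\dots,Y_t^N$. The classical model is the case $m=1$, which is model (2.2) of \cite{HKT}. We measure progress by the optimality gap
$$\G_t:=\min_jJ(Y_t^j)-J(x^*),$$
and we call $j$ a \emph{leader} at time $t$ if it attains this minimum. We define $\G_n$ for \eqref{eq:discrete} in the same way.

Since the coefficients of \eqref{eq:sde} are discontinuous, we allow every possible behavior at ties. Put $\mu=2\kappa$, $\lambda_1=c_1/2$, $\lambda_2=c_2/2$ and $\lambda=\lambda_1+\lambda_2$. A subscript $k$ denotes a coordinate.

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:sde} consists of continuous adapted processes $Z^i=(X^i,Y^i,V^i)$, on a filtered probability space satisfying the usual conditions, such that
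\begin{gather*}
dX^i=V^i\,dt,\qquad dY^i=\mu s^i(X^i-Y^i)\,dt,\qquad m\,dV^i=(-\gamma V^i+F^i)\,dt+dM^i,\\
F^i=\lambda_1(Y^i-X^i)+\lambda_2\sum_j\pi^j(Y^j-X^i),\qquad
A_k^i=\frac{\lambda_1^2}{3}(Y_k^i-X_k^i)^2+\frac{\lambda_2^2}{3}\sum_j\pi^j(Y_k^j-X_k^i)^2.
\end{gather*}
The progressive process $s^i\in[0,1]$ equals $1$ when $J(X^i)<J(Y^i)$ and $0$ when $J(X^i)>J(Y^i)$. The progressive probability vector $\pi$ is supported on the leaders. The $M_k^i$ are pairwise orthogonal continuous local martingales with $d\langle M_k^i\rangle=A_k^i\,dt$.
\end{definition}

\begin{remark}
Every weak solution of \eqref{eq:sde}, under any tie-breaking rule, is a solution in this sense. Solutions exist by a standard compactness argument. Replace $s^i$ by $\frac12(1+\tanh(n(J(Y^i)-J(X^i))))$, and $\pi^j$ by weights proportional to $e^{-nJ(Y^j)}$. For continuous $J$, the coefficients are then continuous and grow linearly, uniformly in $n$. The resulting martingale problems have solutions, and these are tight jointly with $(s,\pi)$ in the weak topology of $L^2_{\rm loc}$. The drift and covariance are affine in $(s,\pi)$, so every limit point satisfies Definition~\ref{def:sol}. Our results hold for every solution, and uniqueness is not needed.
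\end{remark}

\subsection{Convergence Guarantees for Classical PSO}
Throughout, the objective satisfies
\begin{enumerate}
\item[(A1)] $J$ is continuous, $J(x)\to\infty$ as $|x|\to\infty$, and $J$ has a unique global minimizer $x^*$;
\item[(A2)] $J$ is $C^2$ near $x^*$, and $\nabla^2J(x^*)$ is positive definite.
\end{enumerate}
Any number of other local minima is allowed. We consider the parameters
\begin{equation}\label{eq:scaling}
m=1,\qquad(\kappa,c_1,c_2)=(\delta\bar\kappa,\ \delta^2\bar c_1,\ \delta^2\bar c_2),\qquad0<\delta\le1,
\end{equation}
and initial data of the following form:
\begin{enumerate}
\item[(I)] $Y_0^i=X_0^i$, and the pairs $(X_0^i,V_0^i/\delta)$ are independent with a common law $f_0$. The support of $f_0$ contains a point $(x^\circ,v^\circ)$ with $x_k^\circ\ne x_k^*$ and $v_k^\circ\ne0$ for all $k$.
\end{enumerate}
Every law $f_0$ with a density qualifies, wherever it is supported.

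\begin{theorem}[Global Convergence]\label{thm:main}
Assume (A1), (A2), (I) and \eqref{eq:scaling}, with $\bar\kappa,\bar c_1,\bar c_2>0$. The constants below depend only on $J,f_0,\bar\kappa,\bar c_1,\bar c_2$.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:wedge}
\bar c_1>2\bar c_2+\tfrac{16}{9}\bar\kappa^2.
\end{equation}
There are $\nu,\delta_0,c,C>0$ such that, for all $\delta\le\delta_0$, $N\ge1$ and $T\ge0$, and with $a:=e^{-c/\delta}$,
\begin{equation}\label{eq:main}
\PP\Bigl(\G_t\le Ce^{-\nu\delta t}\ \text{ for all }t\in[C/\delta,T]\Bigr)\ \ge\ 1-(1+\delta T)\exp\bigl(-Ne^{-C/\delta}e^{-a\nu\delta T}\bigr).
\end{equation}
\item[(b)] For $\delta=1$, without assuming \eqref{eq:wedge}, there is $C$ such that $\PP(\G_T\le Ce^{-2\kappa T})\ge1-\exp(-Ne^{-CT})$ for all $N\ge1$ and $T\ge C$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Polylogarithmic Cost]\label{cor:cost}
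In the setting of Theorem~\ref{thm:main}(a), there is $C'$ with the following property. Let $\eps>0$ be small enough, let $q\in(0,1)$, and put $T=\delta^{-1}(C'+\nu^{-1}\log(1/\eps))$. Then $\PP(\G_T\le\eps)\ge1-q$ in each of the following cases, for a suitable constant $C''$:
\begin{enumerate}
\item[(i)] $\delta\le\delta_0$ and $N\ge e^{C''/\delta}\,\eps^{-a}\log\bigl(q^{-1}\log(1/\eps)\bigr)$;
\item[(ii)] $\delta=c/\log\log(1/\eps)$ and $N\ge(\log(1/\eps))^{C''}\log(2/q)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $C'=\max\{C,\nu^{-1}\log C\}$ and insert $T$ into \eqref{eq:main}. In case (ii) we have $\eps^{-a}=e$, and $e^{1/\delta}$ is a fixed power of $\log(1/\eps)$. So (ii) follows from (i) with a larger constant.
\end{proof}

\subsection{Limits of the Guarantees}
The next result holds for arbitrary initial data and makes no stagnation assumption.

\begin{theorem}[No Exponential Convergence]\label{thm:lower}
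Assume (A1) and (A2). Let $m\in(0,1]$ and $\kappa,c_1,c_2>0$ satisfy
\begin{equation}\label{eq:disc}
c_1^2+c_2^2>24(1-m)(c_1+c_2)+168\,(1-m)^3/m,
\end{equation}
which is automatic for $m=1$. There is $j_0>0$, and for every $\chi>0$ there is $b>0$, such that the following holds. For all $N\ge1$, all $q\in(0,\frac12]$, and every solution with $\G_0>0$,
$$\PP\Bigl(\G_t\ge\min\{\G_0,j_0\}\,(q/N)^b\,e^{-\chi t}\ \text{ for all }t\ge0\Bigr)\ge1-q.$$
In particular, $\liminf_{t\to\infty}t^{-1}\log\G_t\ge0$ almost surely.
\end{theorem}

\begin{theorem}[The Discrete Algorithm]\label{thm:discrete}
Assume (A1) and (A2). Let $c_1,c_2>0$ and $N\ge1$, and let the initial positions and velocities in \eqref{eq:discrete} have a joint density. Then $\G_{n+1}/\G_n\to1$ almost surely.
\end{theorem}

In the proofs we take $x^*=0$ and $J(0)=0$. The positive constants $c,C$ may change from line to line. The \emph{drift} and \emph{variance rate} of an It\^o process are the time derivatives of its finite-variation part and of its quadratic variation. We omit the particle index when only one particle is involved. Assumption (A2) enters only through the following lemma.

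\begin{lemma}\label{lem:basin}
There are $j_0,r_0>0$ and $K\ge1$ such that $\DD:=\{J\le j_0\}$ is convex, contains $\{|y|\le r_0\}$, and has the following properties.
\begin{enumerate}
\item[(a)] For $y\in\DD$ we have $K^{-1}|y|^2\le J(y)\le K|y|^2$ and $|\nabla J(y)|\le K|y|$. In particular, $J(x)\le J(y)$ implies $|x|\le K|y|$.
\item[(b)] For every $\bar\vartheta<1$ there is $\omega>0$ such that $J(x)<J(y)$ whenever $0<|y|\le r_0$ and $|x-\vartheta y|\le\omega|y|$ for some $\vartheta\in[0,\bar\vartheta]$.
\item[(c)] Once $Y^i$ is in $\DD$, the value $J(Y^i)$ is non-increasing and $|\dot Y^i|\le\mu(K+1)|Y^i|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a ball around $0$ on which the eigenvalues of $\nabla^2J$ lie in $[2/K,K]$. By (A1), it contains $\{J\le2j_0\}$ for small $j_0$. This gives (a). In (b), if $\omega<(1-\bar\vartheta)/K^2$, then $|x|\le|y|$, and convexity gives $J(x)\le J(\vartheta y)+K\omega|y|^2\le(\bar\vartheta+K^2\omega)J(y)<J(y)$. For (c), suppose that $J(Y)<2j_0$ and $s>0$. Then $J(X)\le J(Y)$, so both points lie in the ball, and $\nabla J(Y)\cdot(X-Y)\le J(X)-J(Y)\le0$. The bound on $\dot Y$ follows from (a).
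\end{proof}

\section{Global Convergence through Memory}\label{sec3}
Under \eqref{eq:scaling}, take $\delta t$ as the new time and $V/\delta$ as the new velocity. The system becomes
\begin{equation}\label{eq:rescaled}
dX=V\,dt,\qquad dY=\mu s(X-Y)\,dt,\qquad dV=F\,dt+dM,\qquad d\langle M_k\rangle=\delta A_k\,dt,
\end{equation}
where $\mu,\lambda_1,\lambda_2,F,A$ are now formed from $\bar\kappa,\bar c_1,\bar c_2$. We use these variables throughout the section, and no constant depends on $\delta$ or $N$. By reflecting coordinates, we may assume that $x_k^\circ>0$ for all $k$. The drift--diffusion coupling and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:coupling}
F_k^2\le6A_k.
\end{equation}

The proof combines two kinds of motion. In Section~\ref{sec32}, a particle performs a prescribed maneuver of bounded duration with probability at least $e^{-C/\delta}$, whatever the others do. In Section~\ref{sec33}, it descends for a time as long as $e^{c/\delta}$ at the same cost, provided that the leaders stay well ahead of it. In Section~\ref{sec34}, we show that maneuvers starting from descending particles keep the leaders ahead.

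\subsection{From One Particle to the Swarm}\label{sec31}
Fix a stopping time $\tau$, to be chosen later. Let $t_0\le t_1$, and let $E=(E^i)_{i\le N}$ and $\widetilde E=(\widetilde E^i)_{i\le N}$ be families of events in $\F_{t_0}$ and $\F_{t_1}$. Let $\#E$ be the number of the events $E^i$ that occur. We write $E\xrightarrow{\,p\,}\widetilde E$ if
\begin{equation}\label{eq:arrow}
\E\bigl[\one_{\{\tau\ge t_1\}}(1-u)^{\#\widetilde E}\,\big|\,\F_{t_0}\bigr]\le\one_{\{\tau\ge t_0\}}(1-pu)^{\#E}\qquad\text{for all }u\in[0,1],
\end{equation}
with $0^0=1$. Independent particles with success probability $p$ would satisfy this inequality. By the tower property, arrows over consecutive time intervals compose, and their probabilities multiply.

\begin{lemma}\label{lem:product}
Suppose that on each $E^i$ there is a continuous It\^o process $\phi^i\le1$ on $[t_0,t_1]$, stopped at its first zero, such that
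\begin{enumerate}
\item[(i)] $\phi^i_{t_0}\ge p>0$, and the drift of $\phi^i$ is non-negative before $\tau$;
\item[(ii)] the martingale part of $\phi^i$ is a stochastic integral with respect to $M^i$;
\item[(iii)] $\phi^i_{t_1}>0$ implies $\widetilde E^i$.
\end{enumerate}
Then $E\xrightarrow{\,p\,}\widetilde E$.
\end{lemma}
\begin{proof}
Put $\phi^i=0$ off $E^i$, and work on $\{\tau\ge t_0\}$. The factors of $\prod_i(1-u\phi^i_{t\wedge\tau})$ lie in $[0,1]$, have non-positive drift, and have zero covariations. By It\^o's formula, the product is a supermartingale. It starts at or below $(1-pu)^{\#E}$, and on $\{\tau\ge t_1\}$ it ends at or above $(1-u)^{\#\widetilde E}$.
\end{proof}

\begin{lemma}\label{lem:barrier}
For $k\le d$, let $z_k$ be an It\^o process driven by $M_k$, with drift $\beta_k$ and variance rate $\alpha_k$. Let $g$ be deterministic and integrable. Then
$$\Psi_t:=\exp\Bigl(-2\int_t^{t_1}g\Bigr)\prod_k(1-z_k^2)^2$$
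has non-negative drift whenever $\max_k|z_k|<1$ and $\sum_k(\alpha_k+\beta_k^2/\alpha_k)\le g(t)$, with $0/0=0$.
\end{lemma}
\begin{proof}
Put $w=1-z_k^2$. By Young's inequality and $2-4w\ge-2w^2$, the drift of $w^2$ is
$$\alpha_k(4z_k^2-2w)-4\beta_kz_kw\ \ge\ \alpha_k(2-4w)-2\frac{\beta_k^2}{\alpha_k}w^2\ \ge\ -2\Bigl(\alpha_k+\frac{\beta_k^2}{\alpha_k}\Bigr)w^2.$$
Different coordinates have zero covariation, so the product rule gives the claim.
\end{proof}

\begin{lemma}\label{lem:track}
Let $\varrho,L>0$. On each $E^i$, let $v=v^i$ be an $\F_{t_0}$-measurable Lipschitz path with $\max_k|V_k-v_k|\le\varrho/2$ at time $t_0$. Suppose that, until $\max_k|V_k-v_k|$ first reaches $\varrho$,
\begin{equation}\label{eq:track}
A_k\le L\varrho^2\qquad\text{and}\qquad\dot v_k^2\le LA_k\qquad\text{for all }k.
\end{equation}
Let $\widetilde E^i$ be the event that $E^i$ occurs and $\max_k|V_k-v_k|<\varrho$ on $[t_0,t_1]$. Then $E\xrightarrow{\,p\,}\widetilde E$ with $p=e^{-C/\delta}$, where $C$ depends only on $L$, $d$ and $t_1-t_0$.
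\end{lemma}
\begin{proof}
Take $z_k=(V_k-v_k)/\varrho$. Then $\alpha_k\le L$, and \eqref{eq:coupling} gives $\beta_k^2/\alpha_k=(F_k-\dot v_k)^2/(\delta A_k)\le(12+2L)/\delta$. Apply Lemmas~\ref{lem:product} and~\ref{lem:barrier} with $\phi=\Psi$ and $g=d(12+3L)/\delta$.
\end{proof}

\subsection{Maneuvers of Bounded Duration}\label{sec32}
In this subsection, $\nu\in(0,\mu)$ is arbitrary and \eqref{eq:wedge} is not used. Put $\vartheta=1-\nu/\mu$. For a state $(x,y,v)$ with all $y_k>0$, define
$$\xi_k=\Bigl(\frac{x_k}{y_k}-\vartheta,\ \frac{v_k}{y_k}+\nu\vartheta\Bigr)\in\R^2.$$
The \emph{cell} $\CC_\eps(r)$ is the set of such states with
$$\bigl|\log\bigl(y_k/(rx_k^\circ)\bigr)\bigr|\le\eps\quad\text{and}\quad|\xi_k|\le\eps\qquad\text{for all }k.$$
We only use scales $r$ with $0<r|x^\circ|\le r_0/4$. We write $\{Z_t\in\CC\}$ for the family $(\{Z_t^i\in\CC\})_{i\le N}$.

A \emph{radial path} with smooth rate $\tilde\nu(t)\in(0,\mu)$ is a path on which $y$ is a positive multiple of $x^\circ$ and
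\begin{equation}\label{eq:radial}
\dot y=-\tilde\nu y,\qquad x=y+\dot y/\mu,\qquad v=\dot x.
\end{equation}
It solves the first two equations of \eqref{eq:rescaled} with $s=1$. On any interval where $\tilde\nu=\nu$, it has $\xi_k=0$.

\begin{lemma}[One Step]\label{lem:step}
There is $\eps_+\in(0,1]$ such that, for every $\eps_-\in(0,\eps_+]$, there is $C$ with
$$\{Z_{t_0}\in\CC_{\eps_+}(r)\}\xrightarrow{\ e^{-C/\delta}\ }\{Z_{t_0+1}\in\CC_{\eps_-}(re^{-\nu'})\}$$
for all $t_0$, all $r$, all $\delta\le1$, and all $\nu'\in[\nu/2,(\nu+\mu)/2]$.
\end{lemma}
\begin{proof}
Take a smooth $\varphi$ with compact support in $(t_0,t_0+1)$, with $0\le\varphi\le3/2$ and integral $1$. Consider the radial path starting from $y=rx^\circ$ with rate $\tilde\nu=\nu+(\nu'-\nu)\varphi\in[\nu/4,\mu)$. It ends at $y=re^{-\nu'}x^\circ$. By Lemma~\ref{lem:basin}(b), there is $\omega'>0$, independent of $r$ and $\nu'$, such that every pair $(X,Y)$ within distance $\omega'r$ of this path satisfies
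\begin{equation}\label{eq:margin}
J(X)<J(Y),\qquad|Y|\le r_0,\qquad|X_k-Y_k|\ge\omega'r\quad\text{for all }k.
\end{equation}

Now add to $y$ a quadratic polynomial times a fixed cutoff, equal to $1$ near $t_0$ and to $0$ near $t_0+1$. Keep the relations $x=y+\dot y/\mu$ and $v=\dot x$, and choose the polynomial so that $(x,y,v)(t_0)=Z_{t_0}$. Its coefficients are $O(\eps_+r)$. For small $\eps_+$, the corrected path is therefore within $\omega'r/2$ of the radial one.

Let $\varrho=\varrho_0r$ with $\varrho_0$ small. While $\max_k|V_k-v_k|<\varrho$, we have $|X_k-x_k|\le\varrho$. As long as $s=1$,
\begin{equation}\label{eq:filter}
\tfrac{d}{dt}(Y-y)=\mu(X-x)-\mu(Y-y),
\end{equation}
so $|Y_k-y_k|\le\varrho$ as well. By continuity, \eqref{eq:margin} and $s=1$ persist. Hence $A_k\ge cr^2$. By Lemma~\ref{lem:basin}(a), every leader has $|Y^j|\le K|Y|$, so $A_k\le Cr^2$. Since $|\dot v|\le Cr$, condition \eqref{eq:track} holds with $L$ independent of $r$. For small $\varrho_0$, the final state lies in the required cell. Lemma~\ref{lem:track} completes the proof.
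\end{proof}

The next lemma is the only place where a particle must cross the non-convex part of the landscape. The noise in coordinate $k$ may vanish when $X_k=Y_k$, so the path is built to accelerate only away from that set.

\begin{lemma}[Entry]\label{lem:entry}
For every $\eps_->0$, there are a neighborhood $O$ of $(x^\circ,v^\circ)$, a time $t_e$, a scale $r$ and a constant $C$ such that, for all $\delta\le1$,
$$\{(X_0,V_0)\in O\}\xrightarrow{\ e^{-C/\delta}\ }\{Z_{t_e}\in\CC_{\eps_-}(r)\}.$$
\end{lemma}
\begin{proof}
By (A1), choose $\vartheta_0\in(0,\frac12)$ with $\max_{|x|\le\vartheta_0|x^\circ|}J(x)<\inf_{|y|\ge r_0/4}J(y)$. Fix a radial path of finite duration starting from $y=x^\circ$. Its rate equals $\mu(1-\vartheta_0)$ at first, keeps this value at least until $|y|\le r_0/4$, and equals $\nu$ near the end. Let $rx^\circ$ be the final value of $y$. Along this path $x_k<y_k$, and $J(x)<J(y)$ by the choice of $\vartheta_0$ and Lemma~\ref{lem:basin}(b). By compactness, both inequalities hold with a margin in a neighborhood of the path.

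We choose $h>0$ small, and then $\varrho>0$ small depending on $h$. Let $O$ be the ball of radius $\varrho/2$ around $(x^\circ,v^\circ)$. We define a continuous velocity $v$ in three stages, put $x(t)=x^\circ+\int_0^tv$, and follow a particle while $\max_k|V_k-v_k|<\varrho$. Write $\Delta=X-Y$, so that $\dot\Delta=V-\mu s\Delta$ and $\Delta_0=0$.

\emph{Stage 1: $[0,4h]$.} Let $v_k$ equal $v_k^\circ$ on $[0,h]$, equal $-|v_k^\circ|$ on $[2h,4h]$, and be affine in between. Whatever $s$ is,
$$\Delta_t=x(t)-x^\circ+O(h^2+\varrho h).$$
We have $\dot v_k\ne0$ only if $v_k^\circ>0$ and $t\in[h,2h]$, and then $x_k(t)-x_k^\circ\ge v_k^\circ h$. Also $x_k(4h)-x_k^\circ\le-|v_k^\circ|h$ for every $k$. Thus $|\Delta_k|\ge|v_k^\circ|h/2$ wherever $\dot v_k\ne0$, and $\Delta_k\le-|v_k^\circ|h/2$ at time $4h$.

\emph{Stage 2: $[4h,5h]$.} Choose each $v_k$ smooth and strictly negative, so that $(x,v)(5h)$ is the initial position and velocity of the radial path. This is possible because that velocity has negative coordinates and $\vartheta_0x_k^\circ<x_k(4h)$. For small $\varrho$ we have $V_k<0$, and hence $\Delta_k\le-e^{-\mu h}|v_k^\circ|h/2$ throughout this stage. On $[0,5h]$ we have $|X|\le2|x^\circ|$, and $Y$ lies in the convex hull of the past positions. Therefore $|Y_{5h}-x^\circ|\le\varrho+20\mu|x^\circ|h$.

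\emph{Stage 3.} From time $5h$, follow the radial path, and let $t_e$ be its final time. By \eqref{eq:filter} and continuity, $s=1$ and the state stays within $C(h+\varrho)$ of the path, with $C$ independent of $h$ and $\varrho$. So each $|\Delta_k|$ is bounded below, and $Z_{t_e}\in\CC_{\eps_-}(r)$.

In all three stages, $A_k$ is bounded below wherever $\dot v_k\ne0$. It is also bounded above, because $X$ and $Y$ are bounded and the leaders lie in the bounded set $\{J\le J(Y)\}$. Lemma~\ref{lem:track} applies.
\end{proof}

\subsection{Long Descents}\label{sec33}
We now assume \eqref{eq:wedge}. Without noise, with $s=1$, and with the leaders at $0$, each coordinate of \eqref{eq:rescaled} is a linear system with characteristic polynomial
$$P(z)=(z^2+\lambda)(z+\mu)-\lambda_1\mu.$$
We have $P(0)=\lambda_2\mu>0$, and \eqref{eq:wedge} says exactly that
$$P(-\mu/3)=\tfrac\mu3\bigl(\tfrac29\mu^2+2\lambda_2-\lambda_1\bigr)<0.$$
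Since $P$ is convex on $[-\mu/3,0]$, it has a unique root $-\nu$ there, and $P'(-\nu)>0$. We fix this $\nu$ from now on.

Suppose that $s=1$ and $Y_k>0$. Let $e_t=\max_{j,k}|Y^j|/Y_k$, where $j$ runs over the leaders, and suppose that $e_t\le1$. Write $\xi=(\xi^{(1)},\xi^{(2)})$. Since $Y$ has finite variation and $P(-\nu)=0$, the quotient rule gives
\begin{equation}\label{eq:shape}
d\log Y_k=(-\nu+\mu\xi_k^{(1)})\,dt,\qquad d\xi_k=\mathsf b(\xi_k)\,dt+\binom01\Bigl(O(e_t)\,dt+\frac{dM_k}{Y_k}\Bigr),
\end{equation}
where
$$\mathsf b(\xi)=H\xi-\mu\xi^{(1)}\xi,\qquad H=\begin{pmatrix}\nu-\mu\vartheta&1\\ \mu\nu\vartheta-\lambda&\nu\end{pmatrix}.$$
The variance rate of $dM_k/Y_k$ is $\delta(\mathsf a(\xi_k)+O(e_t))$ for bounded $\xi_k$, where
$$\mathsf a(\xi)=\tfrac13\lambda_1^2(1-\vartheta-\xi^{(1)})^2+\tfrac13\lambda_2^2(\vartheta+\xi^{(1)})^2\ge c.$$
We compute $\operatorname{tr}H=3\nu-\mu<0$ and $\det H=P'(-\nu)>0$. Thus $H$ is stable, and there is a positive definite quadratic form $Q$ with $\nabla Q(\xi)\cdot H\xi=-|\xi|^2$.

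To follow $\log Y_k$ for an exponentially long time, we need its exact mean speed in the presence of noise.

\begin{lemma}[Corrector]\label{lem:corrector}
There are $\eps_0,C>0$ such that, for all small $\delta$, there are $\nu_\delta\in\R$ and $\psi\in C^2(\R^2)$ with
$$|\nu_\delta-\nu|\le C\sqrt\delta,\qquad\psi(0)=0,\qquad|\nabla\psi|+|\nabla^2\psi|\le C,\qquad\partial_2\psi\ge1/C,$$
and
\begin{equation}\label{eq:poisson}
\mathsf b\cdot\nabla\psi+\tfrac\delta2\,\mathsf a\,\partial_2^2\psi+\mu\xi^{(1)}=\nu-\nu_\delta\qquad\text{for }|\xi|\le\eps_0.
\end{equation}
\end{lemma}
\begin{proof}
Cut off the quadratic part of $\mathsf b$ smoothly between the radii $\eps_0$ and $2\eps_0$. This gives a field $\tilde{\mathsf b}$ with $|\nabla\tilde{\mathsf b}-H|\le C\eps_0$ on $\R^2$. Let $\Xi_t(\xi)$ be the flow of
$$d\Xi=\tilde{\mathsf b}(\Xi)\,dt+\binom01\sqrt{\delta\mathsf a(\Xi)}\,dW,$$
and let $\mathcal L$ be its generator. The coefficients are smooth, and their derivatives of every positive order are bounded. Apply It\^o's formula to $Q(\Xi_t)$, to $Q(\partial_l\Xi_t)^2$, and to $Q(\partial_l\partial_{l'}\Xi_t)$. In each case, for small $\eps_0$ and $\delta$, the dissipation from $H$ absorbs the terms of relative size $O(\eps_0+\delta)$. What remains is a source $O(\delta)$ in the first case, none in the second, and $C_{\eps_0}|\nabla\Xi_t|^4$ in the third. Gr\"onwall's inequality gives
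$$\E|\Xi_t|^2\le C(e^{-ct}|\xi|^2+\delta),\qquad\E|\nabla\Xi_t|^4\le Ce^{-ct},\qquad\E|\nabla^2\Xi_t|^2\le C_{\eps_0}e^{-ct},$$
with $c,C$ independent of $\eps_0$.

The function $u_t(\xi)=\E\,\Xi_t^{(1)}(\xi)$ solves $\partial_tu=\mathcal Lu$, and its first two derivatives in $\xi$ decay exponentially. It therefore converges to a constant $u_\infty$, with $|u_\infty|\le C\sqrt\delta$. Set
$$\psi(\xi)=\mu\int_0^\infty\bigl(u_t(\xi)-u_t(0)\bigr)\,dt,\qquad\nu_\delta=\nu-\mu u_\infty.$$
Then $\mathcal L\psi=\mu(u_\infty-\xi^{(1)})$, which gives \eqref{eq:poisson}, and the derivatives of $\psi$ are bounded. Finally, integrating $\frac{d}{dt}\E\nabla\Xi_t=\E[\nabla\tilde{\mathsf b}(\Xi_t)\nabla\Xi_t]$ gives $\int_0^\infty\E\nabla\Xi_t\,dt=-H^{-1}+O(\eps_0)$. Hence $\partial_2\psi=\mu/\det H+O(\eps_0)$, which is bounded below once $\eps_0$ is fixed small enough.
\end{proof}

Holding $\log Y_k+\nu_\delta t$ in a fixed window for a time $T$ would have a probability exponentially small in $T$. We instead let the particle fall behind, in a window that widens diffusively, and catch up at the end. This costs only a power of $T$, and it makes the influence of the leaders square integrable in time.

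\begin{lemma}[Long Descent]\label{lem:descent}
Given $\eps_+\in(0,1]$, there are $\eps_-\in(0,\eps_+]$, $\eta\in(0,|x^\circ|]$ and $\ell_1,\ell_2>0$ such that the following holds for all small $\delta$ and all $0\le T\le e^{\ell_2/\delta}$. If every leader satisfies
\begin{equation}\label{eq:ahead}
|Y_t^j|\le\eta re^{-\nu_\delta(t-t_0)}\qquad\text{for }t_0\le t<\tau,
\end{equation}
then
$$\{Z_{t_0}\in\CC_{\eps_-}(r)\}\xrightarrow{\ e^{-\ell_1/\delta}\ }\{Z_{t_0+T}\in\CC_{\eps_+}(re^{-\nu_\delta T})\}.$$
\end{lemma}
\begin{proof}
Take $t_0=0$. The constants $c,C$ in this proof do not depend on $\eta$, $r$ or $T$.

\emph{Step 1: The region.} Let $\omega<1-\vartheta$ be given by Lemma~\ref{lem:basin}(b) for $\bar\vartheta=\vartheta$. Choose $\eps_1>0$ so that $Q(\xi)\le\eps_1$ implies $|\xi|\le\min\{\eps_0,\eps_+,\omega\}$ and $|\psi(\xi)|\le\eps_+/2$. Put $u=\min\{t,T-t\}$ and
\begin{gather*}
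h_k=\log\frac{Y_k}{rx_k^\circ}+\nu_\delta t+\psi(\xi_k),\qquad z_k=\frac{h_k-\bar h}{w},\\
w=\frac{\eps_+}{2}\sqrt{1+\delta u},\qquad\bar h=\log(1+\eta u)+w-\frac{\eps_+}{2}.
\end{gather*}
Choose $\eps_-$ so that $Z_0\in\CC_{\eps_-}(r)$ implies $Q(\xi_k)\le\eps_1/2$ and $|z_k|\le1/2$ at time $0$. Let $\zeta$ be the first time at which $Q(\xi_k)=\eps_1$ or $|z_k|=1$ for some $k$.

Before $\zeta$, each $Y_k$ is positive, and it is non-increasing because $X_k<Y_k$. So $|Y|\le r_0$. Also $|X-\vartheta Y|\le\omega|Y|$, so $s=1$. The bound $z_k>-1$ gives $Y_k\ge rx_k^\circ e^{-\nu_\delta t-\eps_+}(1+\eta u)$. By \eqref{eq:ahead},
\begin{equation}\label{eq:et}
e_t\le\frac{C\eta}{1+\eta u}\qquad\text{for }t<\zeta\wedge\tau.
\end{equation}
For small $\eta$, the equations \eqref{eq:shape} therefore apply, and the variance rate of $dM_k/Y_k$ lies in $[c\delta,C\delta]$. The estimates in Steps 2 and 3 are for $t<\zeta\wedge\tau$.

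\emph{Step 2: Control of $\xi_k$.} The process $Q(\xi_k)$ has drift at most $-cQ(\xi_k)+C(\eta^2+\delta)$ and variance rate at most $C\delta Q(\xi_k)$. Define
$$\Phi=\sum_k\Phi_k,\qquad\Phi_k=\exp\bigl(\ell_0(Q(\xi_k)-\eps_1)/\delta\bigr).$$
The drift of $\Phi_k$ is at most
$$\frac{\ell_0}{\delta}\,\Phi_k\,\bigl[-(c-C\ell_0)Q(\xi_k)+C(\eta^2+\delta)\bigr].$$
Fix $\ell_0$ with $C\ell_0\le c/2$. For small $\eta$ and $\delta$, the bracket is negative when $Q(\xi_k)\ge\eps_1/2$. Otherwise $\Phi_k\le e^{-\ell_0\eps_1/(2\delta)}$. Put $\ell_1=\ell_0\eps_1/3$, which does not depend on $\eta$. For small $\delta$, both the initial value and the drift of $\Phi$ are at most $e^{-\ell_1/\delta}$.

\emph{Step 3: Control of $z_k$.} By \eqref{eq:shape} and \eqref{eq:poisson}, the drift of $h_k$ is $O(e_t)$. Since $1/C\le\partial_2\psi\le C$, its variance rate lies in $[c\delta,C\delta]$. Moreover,
$$|\dot w|\le\frac{C\delta}{\sqrt{1+\delta u}},\qquad\Bigl|\frac{d\bar h}{dt}\Bigr|\le\frac{\eta}{1+\eta u}+|\dot w|.$$
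By \eqref{eq:et}, the drift $\beta_k$ and variance rate $\alpha_k$ of $z_k$ satisfy
$$\sum_k\Bigl(\alpha_k+\frac{\beta_k^2}{\alpha_k}\Bigr)\le g(t):=\frac{C\delta}{1+\delta u}+\frac{C\eta^2}{\delta(1+\eta u)^2}.$$
Integrating, $2\int_0^Tg\le C_*\log(1+T)+C_*\eta/\delta$, for some $C_*\ge1$ independent of $\eta$.

\emph{Step 4: Conclusion.} With $\Psi$ from Lemma~\ref{lem:barrier}, set
$$\phi_t=\Psi_t-\Phi_t-(T-t)e^{-\ell_1/\delta}.$$
Its drift is non-negative before $\zeta\wedge\tau$, and
$$\phi_0\ge(9/16)^d\,e^{-C_*\eta/\delta}(1+T)^{-C_*}-(1+T)e^{-\ell_1/\delta}.$$
Choose $\eta$ and $\ell_2$ at most $\ell_1/(4C_*)$. The first term is then at least $ce^{-\ell_1/(2\delta)}$, and the second is at most $2e^{-3\ell_1/(4\delta)}$. So $\phi_0\ge e^{-\ell_1/\delta}$ for small $\delta$. At time $\zeta$, either $\Psi=0$ or $\Phi\ge1$, so the first zero of $\phi$ comes no later than $\zeta$. If $\phi$ stays positive on $[0,T]$, then $Q(\xi_k)<\eps_1$ and $|h_k|<\eps_+/2$ at time $T$, and hence $Z_T\in\CC_{\eps_+}(re^{-\nu_\delta T})$. Lemma~\ref{lem:product} completes the proof.
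\end{proof}

\subsection{Proof of the Convergence Guarantee}\label{sec34}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove (a).

\emph{Step 1: Constants.} Take $\eps_+$ from Lemma~\ref{lem:step}, then $\eps_-,\eta,\ell_1,\ell_2$ from Lemma~\ref{lem:descent}, and then $O,t_e,r$ from Lemma~\ref{lem:entry}. Move the origin of time to $t_e$, and put
$$r_t=re^{-\nu_\delta t},\qquad\nu_+=(\nu+\mu)/2,\qquad T_\delta=\lfloor e^{\ell_2/\delta}\rfloor.$$
For small $\delta$, we have $\nu_\delta\ge\nu/2$ and $\nu_+-\nu_\delta\ge(\mu-\nu)/4$. Given an integer $n_0\ge1$, call particle $i$ a \emph{scout} at time $n$ if
$$Z_n^i\in\CC_{\eps_-}\bigl(r_ne^{-n_0(\nu_+-\nu_\delta)}\bigr).$$
By Lemma~\ref{lem:basin}(a), we can fix $n_0$, independently of $\delta$, so that every scout at time $n$ satisfies
\begin{equation}\label{eq:scout}
J(Y_n^i)\le K^{-1}\eta^2r_{n+1}^2.
\end{equation}
Define
$$\tau=\inf\{t\ge n_0:\ \G_t>K^{-1}\eta^2r_t^2\}.$$
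Since $\eta r\le r_0$, this threshold is at most $j_0$. On $[n_0,\tau)$, every leader therefore has $|Y_t^j|\le\eta r_t$. Thus \eqref{eq:ahead} holds for every $t_0\ge n_0$, at the scale $r_{t_0}$.

\emph{Step 2: Producing scouts.} Fix an integer $n\ge n_0$ and compose the following arrows.
\begin{itemize}
\item Reach $\CC_{\eps_-}(r)$ at time $0$ by Lemma~\ref{lem:entry}.
\item Apply Lemma~\ref{lem:step} with $\nu'=\nu_\delta$ until time $\min\{n_0,n-n_0\}$.
\item If $n>2n_0$, split $[n_0,n-n_0]$ into at most $1+n/T_\delta$ blocks of integer length $l\le T_\delta$. On each block, apply Lemma~\ref{lem:descent} for time $l-1$, and then Lemma~\ref{lem:step} with $\nu'=\nu_\delta$.
\item On $[n-n_0,n]$, apply Lemma~\ref{lem:step} $n_0$ times with $\nu'=\nu_+$.
\end{itemize}
This chain leads from initial data in $O$ to a scout at time $n$. It has at most $2n_0+3+2n/T_\delta$ arrows, each with probability at least $e^{-C/\delta}$. The number of particles starting in $O$ is binomial with parameters $N$ and $f_0(O)>0$. Taking $u=1$ in \eqref{eq:arrow} and averaging, we obtain
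$$\PP(\tau\ge n,\ \text{no scout at time }n)\le e^{-Np_n},\qquad p_n=\exp\Bigl(-\frac C\delta\Bigl(1+\frac n{T_\delta}\Bigr)\Bigr).$$
With $a=e^{-\ell_2/(2\delta)}$ and $\delta$ small, $p_n\ge e^{-C/\delta}e^{-a\nu n}$.

\emph{Step 3: Summation.} If there is a scout at time $n$, then \eqref{eq:scout} and Lemma~\ref{lem:basin}(c) give $\G_t\le K^{-1}\eta^2r_t^2$ on $[n,n+1]$. Hence $\PP(n\le\tau<n+1)\le e^{-Np_n}$. Summing over $n_0\le n\le\delta T$,
$$\PP(\tau\le\delta T)\le(1+\delta T)\exp\bigl(-Ne^{-C/\delta}e^{-a\nu\delta T}\bigr).$$
On the complementary event, $\G_t\le Ce^{-2\nu_\delta t}\le Ce^{-\nu t}$ for $n_0\le t\le\delta T$. Undoing the shift and the rescaling of time gives \eqref{eq:main}.

For (b), take $\delta=1$, $\nu=\kappa$, $\tau=\infty$ and $\eps_-=\eps_+$. Compose Lemma~\ref{lem:entry} with $n=\lfloor T-t_e\rfloor$ applications of Lemma~\ref{lem:step} at rate $\nu'=\nu$. With probability at least $1-\exp(-Ne^{-C(n+1)})$, some particle has $J(Y^i_{t_e+n})\le Ce^{-2\kappa n}$ and $Y^i_{t_e+n}\in\DD$. This bound persists until time $T$ by Lemma~\ref{lem:basin}(c).
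\end{proof}

\section{Obstruction to Exponential Convergence}\label{sec4}
We return to the original variables. A particle whose amplitude is much larger than its memory is close to a linear oscillator with a noisy restoring force. We first show that this oscillator is unstable. We then show that a particle risks escaping whenever its memory moves at a non-negligible relative speed.

\subsection{The Linear Oscillator}
Put $\Gamma=\gamma/m$, $\Omega=\lambda/m$ and $\Sigma^2=(c_1^2+c_2^2)/(12m^2)$. Let $S_t$ be the fundamental matrix, and $\mathcal L_0$ the generator, of
$$dx=v\,dt,\qquad dv=-(\Gamma v+\Omega x)\,dt+\Sigma x\,dW,\qquad z=(x,v)\in\R^2.$$
We use the following facts from \cite{IL}. The induced diffusion on the projective line has a unique invariant law, and the top Lyapunov exponent is
\begin{equation}\label{eq:lyap}
\Lambda=\tfrac12\bigl(\langle u\rangle-\Gamma\bigr).
\end{equation}
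Here $\langle\cdot\rangle$ is the average under the probability density on $(0,\infty)$ proportional to
$$u^{-1/2}\exp\Bigl(-\frac2{\Sigma^2}\Bigl[\Bigl(\Omega-\frac{\Gamma^2}4\Bigr)u+\frac{u^3}{12}\Bigr]\Bigr).$$
The function $\mathcal L_0\log|z|$ is continuous on the compact projective line. Unique ergodicity therefore gives $t^{-1}\E\log|S_tz|\to\Lambda$, uniformly in $|z|=1$.

\begin{lemma}\label{lem:h}
Under \eqref{eq:disc}, there is a smooth positive function $h$ on $\R^2\setminus\{0\}$, homogeneous of degree $-p_0\in(-1,0)$, with $\mathcal L_0h\le-ch$.
\end{lemma}
\begin{proof}
We first show that $\Lambda>0$. Integration by parts gives $\Sigma^2=(4\Omega-\Gamma^2)\langle u\rangle+\langle u^3\rangle$. Compare the density above with the Gamma density of shape $1/2$ and the same mean. The logarithm of their ratio is concave and tends to $-\infty$, so the first exceeds the second exactly on a bounded interval. Subtract from $u^3$ the affine function that agrees with it at the endpoints of this interval, and integrate against the difference of the densities. The integrand is non-positive, so $\langle u^3\rangle$ is at most the third moment of the Gamma law, which is $15\langle u\rangle^3$. If $\Lambda\le0$, then $\langle u\rangle\le\Gamma$ by \eqref{eq:lyap}, and so $\Sigma^2\le4\Omega\Gamma+14\Gamma^3$. Multiplying by $12m^2$ contradicts \eqref{eq:disc}.

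Now set $U(z)=T_0^{-1}\int_0^{T_0}\E\log|S_tz|\,dt$. This function is smooth away from $0$, and $U(rz)=U(z)+\log r$ for $r>0$. For large $T_0$,
$$\mathcal L_0U(z)=T_0^{-1}\,\E\log\bigl(|S_{T_0}z|/|z|\bigr)\ge\Lambda/2.$$
Since $x\,\partial_vU$ is bounded, $h=e^{-p_0U}$ satisfies $\mathcal L_0h\le(-p_0\Lambda/2+Cp_0^2)h$. Take $p_0$ small.
\end{proof}

\subsection{Proof for the Continuous-Time Model}
\begin{lemma}[Escape]\label{lem:escape}
Assume \eqref{eq:disc}. For every $\eta>0$ there is $p>0$, independent of $N$, with the following property. For each particle and each stopping time $\sigma$, on the event
\begin{equation}\label{eq:risk}
\sigma<\infty,\qquad Y_\sigma\in\DD\setminus\{0\},\qquad|X_\sigma-Y_\sigma|\ge\eta|Y_\sigma|,
\end{equation}
we have $\PP\bigl(\int_\sigma^\infty s_t\,dt\le2\text{ and }|(X_t,V_t)|\to\infty\,\big|\,\F_\sigma\bigr)\ge p$.
\end{lemma}
\begin{proof}
Choose $k$ with $|X_k-Y_k|\ge\eta|Y_\sigma|/\sqrt d$ at time $\sigma$. Put $(x,y,v)=(X_k,Y_k,V_k)/|Y_\sigma|$ and $z=(x,v)$. By Lemma~\ref{lem:basin}, at all later times the memories of this particle and of the leaders have norm at most $K|Y_\sigma|$, and $s>0$ implies $|x|\le K$. Hence $v$ has drift $-\Gamma v-\Omega x+O(1)$ and variance rate $\Sigma^2x^2+O(1+|x|)$, with deterministic constants.

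\emph{Step 1: Escape from a large amplitude.} Let
$$\widetilde h(z)=h(z)-\frac{v\arctan x}{|z|^2}.$$
By homogeneity and Lemma~\ref{lem:h}, for $|z|\ge1$ the drift of $\widetilde h(z_t)$ is at most
$$-ch(z)-\frac{v^2}{|z|^2(1+x^2)}+\frac C{|z|}.$$
Since $p_0<1$, there is $R_0$ such that, for $|z|\ge R_0$, we have $h/2\le\widetilde h\le2h$ and the drift is at most $-c(\widetilde h+\one_{\{|x|\le K\}})$. Start from $|z|\ge R_1>R_0$ and stop when $|z|=R_0$. Both $\widetilde h+c\int\one_{\{|x|\le K\}}\,dt$ and $e^{ct}\widetilde h$ are then non-negative supermartingales. The probability of stopping is at most $C(R_0/R_1)^{p_0}$, and the expected time spent in $\{|x|\le K\}$ before stopping is at most $CR_1^{-p_0}$. Fix $R_1$ so that both bounds are at most $1/4$. With probability at least $1/2$, the process never stops, spends at most unit time in $\{|x|\le K\}$, and tends to infinity.

\emph{Step 2: Reaching that amplitude.} Let $\zeta$ be the time needed after $\sigma$ to reach $\{|z|\ge R_1\}$. Until then, $x-y$ has bounded derivative. So there is $t_*\in(0,1]$ such that $|x-y|\ge\eta/(2\sqrt d)$ for a time $\zeta\wedge t_*$. During this time, $v$ has variance rate at least some $\alpha_*>0$ and drift bounded by some $\beta_*$. For large $n$, put $k_n=n^2\alpha_*/2-n\beta_*>0$. The stopped process $e^{-k_nt}\cosh(nv_{\sigma+t})$ is a submartingale. On $\{\zeta>0\}$, it follows that
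$$1\le\cosh(nR_1)\bigl(\PP(\zeta\le t_*\mid\F_\sigma)+e^{-k_nt_*}\bigr).$$
Fix $n$ so large that $\cosh(nR_1)e^{-k_nt_*}\le1/2$. Together with Step 1, this proves the lemma with $p=1/(4\cosh(nR_1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a particle. Since $\G_0>0$, Lemma~\ref{lem:basin}(c) shows that $Y$ never vanishes. Put $\eta=\chi/(\mu K^2)$ and
$$I_t=\int_0^ts\,\one_{\{Y\in\DD,\ |X-Y|\ge\eta|Y|\}}\,dt',\qquad\sigma_n=\inf\{t:I_t>3n\}.$$
The condition in the indicator is closed, so \eqref{eq:risk} holds at $\sigma_n$ whenever this time is finite. By Lemma~\ref{lem:escape}, $\PP(\sigma_{n+1}<\infty)\le(1-p)\PP(\sigma_n<\infty)$. Hence $\PP(I_\infty>3n)\le(1-p)^n$. By a union bound, with probability at least $1-q$, all particles satisfy $I_\infty\le C\log(N/q)$.

When $Y\in\DD$, Lemma~\ref{lem:basin}(a) gives
$$-\frac d{dt}\log J(Y)\le\mu K^2s\,\frac{|X-Y|}{|Y|}\le\chi+\mu K^2(K+1)\dot I_t.$$
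Before $Y$ enters $\DD$, we have $J(Y)>j_0$. Therefore
$$J(Y_t)\ge\min\{J(Y_0),j_0\}\,e^{-\chi t}\,e^{-\mu K^2(K+1)I_\infty}\qquad\text{for all }t\ge0.$$
Taking the minimum over the particles proves the estimate. Letting $q\to0$ and then $\chi\to0$ gives the last assertion.
\end{proof}

\subsection{Proof for the Discrete Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
\emph{Step 1: No exact hit.} Fix the random coefficients, and fix one of the finitely many patterns of selections up to time $n$. The first coordinate of $x_i^n$ is then a linear function of the initial data. It is not identically zero, because it moves under a common translation of the initial positions. Hence $\G_n>0$ for all $n$, almost surely.

\emph{Step 2: Escape from a large amplitude.} Fix a particle and a time $n_1$ with $y^{n_1}\in\DD$. Let $z=(x,v)$ be one coordinate of its position and velocity, divided by $|y^{n_1}|$. In these units, both best positions stay bounded by $K$, and an update of the personal best requires $|x|\le K$. Moreover,
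$$z_{n+1}=S^{(n)}z_n+O(1),\qquad S^{(n)}=\begin{pmatrix}1-\varphi_n&1\\-\varphi_n&1\end{pmatrix},$$
where $\varphi_n$ is the relevant entry of $c_1R_1^n+c_2R_2^n$. These matrices are independent, identically distributed and bounded, and have determinant one. Their support contains the shear with $\varphi=0$, so it generates a non-compact group. The only finite set of lines preserved by this shear is the horizontal axis, which the other matrices move. So the group is strongly irreducible. Under these conditions, Furstenberg's theorem \cite[Part A, Chapters II--III]{BL} states that the products $S_n$ of $n$ such matrices satisfy $n^{-1}\E\log|S_nz|\to\Lambda'>0$, uniformly in $|z|=1$.

For large $T_0$, the function $U(z)=T_0^{-1}\sum_{n<T_0}\E\log|S_nz|$ therefore satisfies $\E U(S_1z)-U(z)\ge\Lambda'/2$. Also $U(z)=\log|z|+O(1)$ and $|\nabla U(z)|\le C/|z|$. For small $p_0$ and large $R_0$, it follows that
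$$\E\bigl[e^{-p_0U(z_{n+1})}\mid\F_n\bigr]\le(1-c)\,e^{-p_0U(z_n)}\qquad\text{when }|z_n|\ge R_0.$$
As in Lemma~\ref{lem:escape}, there is $R_1$ such that, starting from $|z|\ge R_1$, the norm $|z_n|$ grows exponentially with probability at least $1/2$.

For large $|z_n|$, we also have $\PP(|x_{n+1}|\le K\mid\F_n)\le C/|z_n|$. To see this, fix a small $c'>0$. If $|x_n|<c'|z_n|$, the velocity dominates and $|x_{n+1}|>K$. Otherwise, $x_{n+1}$ contains a conditionally independent uniform term whose range has length at least $c_1(c'|z_n|-K)$. By the conditional Borel--Cantelli lemma, the personal best is almost surely eventually constant on the event of exponential growth.

\emph{Step 3: Reaching that amplitude.} Suppose that $|v^{n_1}|+|x^{n_1}-y^{n_1}|\ge\eta|y^{n_1}|$. In some coordinate, either $|v|$ or $|x-y|$ is at least $\eta/(2\sqrt d)$. In the second case, the next velocity has a bounded conditional density. In both cases, with probability at least $1/2$, we have $|v|\ge\eta'$ after at most one step, for a constant $\eta'>0$. Now require the coefficients of this coordinate to lie in $[0,\eps']$ for the next $\lceil4R_1/\eta'\rceil+1$ steps. For small $\eps'$, the velocity changes by at most $\eta'/2$ in total while $|z|<R_1$. The particle therefore leaves that ball within these steps. By Step 2, the conditional probability that its personal best is eventually constant is at least some $p(\eta)>0$.

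\emph{Step 4: Conclusion.} It suffices to show that $J(y^{n+1})/J(y^n)\to1$ for each particle. This is clear if the non-increasing sequence $J(y^n)$ has a positive limit. Otherwise, $y^n$ eventually lies in $\DD$ and is not eventually constant. By Step 3 and L\'evy's zero--one law, almost surely on this event, $|v^n|+|x^n-y^n|=o(|y^n|)$. Then
$$|y^{n+1}-y^n|\le|v^{n+1}|+|x^n-y^n|=o(|y^n|),$$
and Lemma~\ref{lem:basin}(a) gives the claim.
\end{proof}

\section{Tradeoff and Gap Analysis}\label{sec5}
\noindent\textbf{Swarm size ($N$).} Fix the parameters of the classical model. Let $Y_0^i=X_0^i$, and suppose that the initial positions have a common bounded density. Then $\G_0\ge cN^{-2/d}$ with probability at least $7/8$. Suppose that accuracy $\eps$ is reached by time $L\log(1/\eps)$ with probability at least $1/2$. Theorem~\ref{thm:lower}, with $\chi=1/(2L)$ and $q=1/8$, gives $\eps\ge cN^{-b-2/d}\eps^{1/2}$. Thus $N\ge c\,\eps^{-a'}$ for some $a'>0$. The power law in Corollary~\ref{cor:cost}(i) is therefore the correct form of the guarantee, although the two exponents do not match. Table~\ref{table} collects these bounds.

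\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Parameters ($m=1$) & Time & Number of particles\\
\hline
fixed, arbitrary & $O(\log(1/\eps))$ & $c\,\eps^{-a'}$ necessary, $\eps^{-C}$ sufficient\\
fixed, \eqref{eq:wedge} and $\delta\le\delta_0$ & $O(\log(1/\eps))$ & $O(\eps^{-a}\log\log(1/\eps))$ sufficient\\
\eqref{eq:wedge} and $\delta=c/\log\log(1/\eps)$ & $O(\log(1/\eps)\log\log(1/\eps))$ & $(\log(1/\eps))^C$ sufficient\\
\hline
\end{tabular}
\medskip
\caption{Cost of reaching $\G\le\eps$ with probability $1/2$. Here $a=e^{-c/\delta}$.}
\label{table}
\end{table}

\noindent\textbf{Inertia limit ($m$).} The pairs $(c_1,c_2)$ that violate \eqref{eq:disc} lie in a disc with center $(12\gamma,12\gamma)$ and radius $O(\gamma)$ as $m\to1$. With exact selections, every parameter set that guarantees exponential convergence to $x^*$ for all time must therefore shrink to the origin. This agrees with the collapse found in \cite{HKT} for the regularized model. It also shows that no other Lyapunov functional or Wasserstein estimate can give such a guarantee for a finite swarm at $m=1$.

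\medskip
\noindent\textbf{Memory and coupling ($\kappa,c_1,c_2$).} Without noise, with $m=1$, and with the global best at $x^*$,
$$\frac d{dt}\Bigl(\frac12|V|^2+\frac{c_1}4|X-Y|^2+\frac{c_2}4|X-x^*|^2\Bigr)=-\kappa c_1s\,|X-Y|^2.$$
The personal-best term, which is dropped in the reduction to CBO, is thus the only source of dissipation in the classical model. The coupling also helps in two ways. It gives \eqref{eq:coupling}, so the noise can cancel any pull from the global best at a bounded cost. It also makes the noise weak relative to the drift under the scaling \eqref{eq:scaling}.

\medskip
\noindent\textbf{Remaining gaps.} The constants in Theorem~\ref{thm:main} depend on the dimension, the objective and the initial law, and we have not made this dependence explicit. The factor $e^{C/\delta}$ reflects the use of rare maneuvers, so the swarm sizes may be far larger than those used in practice. The guarantee concerns the global best, which is the output of the method, and individual particles may diverge. Finally, the damping comes from the finite relaxation rate of the memory in \eqref{eq:sde}. The proof does not give a positive result for \eqref{eq:discrete}, where the memory jumps.

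\section{Conclusion}\label{sec6}
The classical continuous-time PSO model has a global convergence guarantee without friction, smoothing, or an initial swarm concentrated near the minimizer. With suitably tuned parameters, the cost is polylogarithmic in the accuracy. For fixed parameters, an exponential rate can be maintained for a time of order $\log N$ and no longer.

Three questions remain open. Condition \eqref{eq:wedge} excludes the common choice $c_1=c_2$, for which the straight descent used here is unstable, and an oscillating descent might replace it. The exact exponent of $\eps$ in the necessary swarm size is unknown. Finally, Theorems~\ref{thm:lower} and~\ref{thm:discrete} do not decide whether a fixed frictionless swarm can converge to $x^*$ at a subexponential rate.

\begin{thebibliography}{99}
\bibitem{BDY} P.~Bianchi, R.-A.~Dragomir, and Y.~Yesbay. A continuous-time limit for particle swarm optimization. arXiv:2610.07373, 2026.
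\bibitem{BHK} G.~Borghi, H.~Huang, and D.~Kim. Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696, 2026.
\bibitem{BL} P.~Bougerol and J.~Lacroix. \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.
\bibitem{Bramson} M.~Bramson. Maximal displacement of branching Brownian motion. \emph{Comm. Pure Appl. Math.}, 31, 1978.
\bibitem{CCTT} J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck, and O.~Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.}, 28, 2018.
\bibitem{CK} M.~Clerc and J.~Kennedy. The particle swarm: explosion, stability, and convergence in a multidimensional complex space. \emph{IEEE Trans. Evol. Comput.}, 6, 2002.
\bibitem{FKR} M.~Fornasier, T.~Klock, and K.~Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34, 2024.
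\bibitem{GP} S.~Grassi and L.~Pareschi. From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 31, 2021.
\bibitem{HEJ} J.~M.~Herrmann, A.~Erskine, and T.~Joyce. Critical parameters in particle swarm optimisation. arXiv:1511.06248, 2015.
\bibitem{HKT} F.~Hoffmann, D.~Kim, and R.~Teegavarapu. From consensus-based optimization to particle swarm optimization: convergence guarantees under drift-diffusion coupling. arXiv:2609.17002, 2026.
\bibitem{HQR} H.~Huang, J.~Qiu, and K.~Riedl. On the global convergence of particle swarm optimization methods. \emph{Appl. Math. Optim.}, 88, 2023.
\bibitem{IL} P.~Imkeller and C.~Lederer. An explicit description of the Lyapunov exponents of the noisy damped harmonic oscillator. \emph{Dynam. Stability Systems}, 14, 1999.
\bibitem{KE} J.~Kennedy and R.~Eberhart. Particle swarm optimization. In \emph{Proc. IEEE Int. Conf. Neural Networks}, 1995.
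\bibitem{KS} N.~V.~Krylov and M.~V.~Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Math. USSR Izv.}, 16, 1981.
\bibitem{LW} P.~K.~Lehre and C.~Witt. Finite first hitting time versus stochastic convergence in particle swarm optimisation. arXiv:1105.5540, 2011.
\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27, 2017.
\bibitem{Poli} R.~Poli. Mean and variance of the sampling distribution of particle swarm optimizers during stagnation. \emph{IEEE Trans. Evol. Comput.}, 13, 2009.
\bibitem{RSW} A.~Ra{\ss}, M.~Schmitt, and R.~Wanka. Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis. arXiv:1504.08241, 2015.
\bibitem{Riedl} K.~Riedl. Leveraging memory effects and gradient information in consensus-based optimisation: on global convergence in mean-field law. \emph{European J. Appl. Math.}, 35, 2024.
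\bibitem{SW} M.~Schmitt and R.~Wanka. Particle swarm optimization almost surely finds local optima. \emph{Theoret. Comput. Sci.}, 561, 2015.
\bibitem{SE} Y.~Shi and R.~Eberhart. A modified particle swarm optimizer. In \emph{Proc. IEEE Int. Conf. Evolutionary Computation}, 1998.
\end{thebibliography}

\end{document}
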